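# A Tight Logarithmic Limit on Polyhedral Approximation for Composite Bilevel Optimization over Boxes and Ellipsoids

Claude

*Autonomous unpublished manuscript*

## Abstract

Polyhedral methods for bilevel optimization replace the graph of the lower-level solution map $\phi:X\subset\mathbb R^n\to\mathbb R^m$ by a convex set. We determine how much this can gain over replacing $\phi$ by one affine map, when $X$ is a box or an ellipsoid and errors are measured in the $\ell_1$ norm, uniformly over $X$. If a closed convex set keeps every $x\in X$ feasible and has error $\varepsilon$, then some affine map has error $O(\varepsilon\log(2\min\{n,m\}))$. A Lasso problem with condition number at most 2 attains this order using $2m+1$ explicit cuts, even when $\phi$ is computed by only two proximal gradient steps. With one step, the gain on an ellipsoid is at most a constant. The theorem for boxes also shows that the quadratic Whitney constant of the $n$-cube has order $\log n$. This closes the gap between $\log n$ and $\log^2 n$ left by Brudnyi and Kalton.

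## 1 Introduction

Regularized hyperparameter optimization and meta-learning lead to composite bilevel problems. After imposing consensus on the upper-level (UL) variable and stacking the lower-level (LL) variables, such a problem reads

$$\min_{x\in X}F(x,\phi(x)),\qquad \phi(x)=\arg\min_{y\in\mathbb R^m}\ g(x,y)+r(y).\tag{1}$$

The Stochastic Polyhedral Approximation Method (SPAM) of Anonymous [2023] estimates $\phi$ by $K$ proximal rounds. It then relaxes $y=\phi(x)$ to

$$h(x,y)=\|y-\phi(x)\|_1+\lambda\|y-\phi(x)\|_2^2\le\varepsilon,\tag{2}$$

and replaces Eq. (2) by cutting planes. Its convergence theorem concerns a regularized Lagrangian of the resulting linearly constrained problem. It does not say how well that problem represents Eq. (1).

One could try to improve the representation with more cuts, better cuts, or curved convex constraints. We bound all these improvements at once, by comparison with the simplest model, $y=A(x)$ with $A$ affine. For scalar $y$, a separation argument shows that convex sets gain nothing. For vector $y$, the coordinatewise errors can add up, and a gain becomes possible.

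**Major Contributions.** For uniform $\ell_1$ error and convex sets that exclude no UL decision, we prove the following.

1. On boxes and ellipsoids, the gain is $O(\log(2\min\{n,m\}))$ for every bounded solution map (Theorem 1). For boxes, this removes a logarithm from an estimate of Brudnyi and Kalton [2000] and makes it sharp (Corollary 2).
2. A well-conditioned Lasso problem attains this order with $2m+1$ cuts, for every $K\ge2$ and for the exact solution (Theorem 2).
3. For $K=1$ and $r=\|\cdot\|_1$, the case singled out in the derivation of SPAM, the gain on ellipsoids is $O(1)$ (Theorem 3).

## 2 Related Works

Cutting planes for distributed bilevel optimization were developed by Jiao et al. [2023] and adapted to composite decentralized problems by Anonymous [2023]. Other methods work directly with the hyperobjective, for example Kornowski et al. [2024]. Recent lower bounds by Gu et al. [2026] and Pan and Yang [2026] count oracle calls for smooth problems. Our question concerns the accuracy of the reformulation, whatever the cost of building it.

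The closest results come from the theory of approximately linear maps. Between Euclidean spaces, a logarithmic loss goes back to Enflo et al. [1975] and Kalton and Peck [1979]. For scalar functions on a cube, the loss is bounded by the theorem of Kalton and Roberts [1983]. Brudnyi and Kalton [2000] placed the quadratic Whitney constant of the cube between $c\log(n+1)$ and $C\log^2(n+1)$. Their extra logarithm comes from the type 2 constant of $\ell_\infty^n$, and we know of no later improvement. Cabello Sánchez and Salguero-Alarcón [2021] ask whether such maps obey a nonlinear Grothendieck factorization theorem. We obtain the Euclidean order of growth on the cube without settling that question.

Several of our tools are borrowed. The hard instance discretizes the Kalton–Peck map. A logarithmic lower bound for unrestricted maps already follows from Brudnyi and Kalton [2000], so the new content of Theorem 2 is its realization by a Lasso problem and a small polytope. The upper bound uses dyadic splitting in the spirit of Enflo et al. [1975], the concentrator idea of Kalton and Roberts [1983], and the truncation familiar from proofs of Grothendieck's inequality, as in Diestel et al. [1995]. Its main new step is Lemma 4, which extends an approximately linear map from bounded random vectors to random vectors with bounded coordinatewise fourth moments.

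## 3 The Polyhedral Construction

**Problem formulation.** Write $\operatorname{soft}(t,\eta)=(t-\eta)_+-(-t-\eta)_+$, applied entrywise. SPAM linearizes $g$ in $x$. With $r=\|\cdot\|_1$ and tracking variables initialized at the gradient, one round therefore gives

$$\phi(x)=\operatorname{soft}(Bx+b,\eta).\tag{3}$$

Anonymous [2023] asserts that $h$ is convex in this case. The assertion fails unless Eq. (3) is affine on the domain.

**Proposition 1.** *Let $X$ be convex, $\varepsilon>0$ and $\lambda\ge0$. The set $\{(x,y):x\in X,\ h(x,y)\le\varepsilon\}$ is convex if and only if $\phi$ is affine on $X$.*

*Proof.* Its fibres are $\phi(x)+E$ for one nonempty compact convex set $E$. Convexity means that $v+E\subset E$ for every $v=t\phi(x)+(1-t)\phi(x')-\phi(tx+(1-t)x')$. Since $E$ is compact, this holds exactly when each such $v$ is zero. ∎

Nonlinear solution maps thus admit only approximate convex descriptions. We now construct one whose approximate description is as useful as possible.

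**LL Optimization Problem.** Fix an integer $J\ge3$ and a scale $s\in(0,1]$. Put $n=4^J$, $t_j=2^{-j}$ for $1\le j\le J$, and $k_0=32J^3$. Let $H$ be the symmetric orthogonal Walsh–Hadamard matrix of order $n$.

The LL variable is $y=(u,w)$. Here $u$ has $2J$ blocks $u_j^\pm\in\mathbb R^n$ and $w$ has $k_0$ blocks in $\mathbb R^n$, so $m=(2J+k_0)n$. Define

$$v_j^\pm(x)=\pm Hx-t_j\mathbf 1,\qquad Su=\sum_{j=1}^J(u_j^+-u_j^-),\qquad Du=\Big(\frac{(-1)^l}{k_0}HSu\Big)_{l=1}^{k_0}.$$

Take $r(y)=\|y\|_1$ and

$$g(x,y)=\tfrac12\|u\|_2^2-\langle u,sv(x)+\mathbf 1\rangle+\tfrac12\|w-Du\|_2^2-2\langle w,\mathbf 1\rangle.\tag{4}$$

This is a Lasso problem. It is already affine in $x$, so SPAM's linearization leaves it unchanged.

Let $\phi_K$ be the result of $K$ proximal gradient steps of size 1 from $y=0$. These are SPAM's inner rounds for one agent with exact gradients. Let $\phi_\infty$ be the exact solution.

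**Polyhedral Approximation.** Let $P_J$ be defined by

$$u\ge0,\qquad \|u_j^+-u_j^--sHx\|_\infty\le st_j\ \ (j\le J),\qquad \sum_{j}t_j\langle\mathbf 1,u_j^++u_j^-\rangle\le s,\qquad w=Du+\mathbf 1.\tag{5}$$

Counting each equality twice, there are $2m+1$ cuts. The third constraint is a single cut that makes all $J$ thresholds share one budget.

## 4 Discussion

Throughout, $c$ and $C$ denote positive absolute constants, and $d=\min\{n,m\}$.

**Definition 1** *(Convex surrogate)* A surrogate is a closed convex set $P\subset\mathbb R^n\times\mathbb R^m$ whose fibre $P_x=\{y:(x,y)\in P\}$ is nonempty for every $x\in X$. Its error is

$$e(P)=\sup\{\|y-\phi(x)\|_1:x\in X,\ y\in P_x\}.$$

A surrogate need not contain the graph of $\phi$, so cuts obtained by linearizing a nonconvex $h$ are allowed.

**Definition 2** *(Affine error and gain)* Let $a(\phi)=\inf_A\sup_{x\in X}\|\phi(x)-A(x)\|_1$, where $A$ ranges over affine maps. The gain of $P$ is $a(\phi)/e(P)$.

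**Assumption 1** The domain $X$ is a full-dimensional box or ellipsoid, and $\phi$ is bounded on $X$.

No convexity or smoothness of the LL problem is assumed.

**Theorem 1** *(Limit of convex surrogates)* Under Assumption 1, every surrogate satisfies

$$a(\phi)\le C\log(2d)\,e(P).$$

A nonempty bounded polyhedron in $\mathbb R^m$ needs more than $m$ inequalities. Hence $N$ agents holding at most $M$ cuts each can gain at most $C\log(2NM)$, whatever the network.

**Theorem 2** *(Tightness)* Let $X$ be the cube $[-n^{-1/2},n^{-1/2}]^n$ or the Euclidean unit ball. The LL problem in Eq. (4) has condition number at most 2, and $P_J$ contains the graph of $\phi_\infty$ over $X$. For $\phi=\phi_K$ with $2\le K\le\infty$,

$$e(P_J)\le9s\sqrt n,\qquad a(\phi)\ge\tfrac12(J-2)s\sqrt n.$$

Since $m\le34J^34^J$, the gain is at least $c\log m$. For other dimensions, choose the largest $J$ with $34J^34^J\le d$ and add unused coordinates. The largest possible gain is therefore $\Theta(\log d)$ as $d\to\infty$, on both kinds of domain.

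**Theorem 3** *(One proximal round)* If $X$ is an ellipsoid and $\phi$ has the form in Eq. (3), then every surrogate satisfies $a(\phi)\le Ce(P)$.

The proofs are in Appendices A–C.

## 5 Applications

**Bilevel Optimization.** Since $\|z\|_2\le\|z\|_1$, Theorem 1 applies directly to SPAM's residual.

**Corollary 1.** *Under Assumption 1, suppose that $h\le\varepsilon$ at every point of a surrogate over $X$. Put $\varepsilon'=C\varepsilon\log(2d)$. Then some affine map $A$ satisfies $\|A(x)-\phi(x)\|_1\le\varepsilon'$ and $h(x,A(x))\le\varepsilon'(1+\lambda\varepsilon')$ on $X$. If $F$ is $\Lambda$-Lipschitz in $y$ for the $\ell_1$ norm, every minimizer of $F(x,A(x))$ on $X$ is $2\Lambda\varepsilon'$-optimal for Eq. (1).*

The error that remains can affect the UL decision. Take $X=[-2,2]$, $g=y^2/2-xy$ and $r=|y|$, so that $\phi=\operatorname{soft}(\cdot,1)$. Let $F=(x-3/2)^2+(y-3/4)^2$. Every convex set containing the graph contains $(0,0)$ and $(2,1)$, and hence $(3/2,3/4)$. The relaxed problem therefore selects $x=3/2$, where the true hyperobjective has derivative $-1/2$. No number of valid cuts changes this.

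**Quadratic Approximation on the Cube.** Let $\Delta_vf(x)=f(x+v)-f(x)$. The Whitney constant $w_k(\ell_\infty^n)$ is the supremum of the uniform distance from $f$ to polynomials of degree less than $k$. The supremum is over continuous $f:[-1,1]^n\to\mathbb R$ with $|\Delta_v^kf|\le1$ wherever this difference is defined.

**Corollary 2.** $c\log(n+1)\le w_3(\ell_\infty^n)\le C\log(n+1)$.

The lower bound is due to Brudnyi and Kalton [2000]. The upper bound, proved in Appendix D, replaces their $C\log^2(n+1)$.

## 6 Conclusion

On boxes and ellipsoids, convex surrogates improve on the uniform $\ell_1$ error of affine maps by at most a logarithmic factor. Two proximal steps for a Lasso problem suffice to attain it. The affine map in Theorem 1 is shown to exist, and we make no claim about computing it efficiently. Our results do not limit surrogates that are accurate only near the final iterate. Larger uniform gains require shrinking or splitting the domain, or using nonconvex constraints.

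## A Proof of Theorem 1

After an affine change of variables, $X$ is the cube $Q=[-1,1]^n$ or the Euclidean unit ball. Write $\|\cdot\|_X$ for its norm and $\|\cdot\|$ for the $\ell_1$ norm. Constants $C_k$ depend only on $k$. The letter $\gamma$ denotes a standard Gaussian vector.

We use two standard facts. First, let the $\xi_i$ be independent uniform signs, or independent standard Gaussians. Applying Khintchine's inequality and Cauchy–Schwarz in each coordinate gives

$$\sum_i\alpha_i\|b_i\|\le\sqrt2\,\|\alpha\|_2\ \mathbb E\Big\|\sum_i\xi_ib_i\Big\|.\tag{6}$$

The second is the *minimax principle*. Suppose that for every finitely supported probability measure on $X$, some linear $L$ has $\mathbb E\|f(x)-Lx\|\le\Gamma$. Then one linear $L$ has $\sup_X\|f(x)-Lx\|\le\Gamma$. Indeed, the minimax theorem gives this on each finite set containing a basis, and the resulting compact sets of matrices have the finite intersection property.

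### A.1 Reduction to a homogeneous map

We may assume that $e(P)$ is finite. By scaling $y$, it suffices to prove $a(\phi)\le C\log(2d)$ when $e(P)\le1$. Let $P_X=P\cap(X\times\mathbb R^m)$, let $B_1^m$ be the $\ell_1$ unit ball, and put

$$Z=\operatorname{conv}\big(\tfrac12(P_X-P_X)\cup(\{0\}\times B_1^m)\big).$$

This is an origin-symmetric convex body that projects onto $X$ and has fibre $B_1^m$ over $0$.

**Proposition 2.** *For every body $Z$ with these properties, some linear $L$ satisfies $\|y-Lx\|\le C\log(2d)$ on $Z$.*

This implies Theorem 1. Fix $y_0\in P_0$. For $y\in P_x$ we have $\frac12(x,y-y_0)\in Z$, so $\|\phi(x)-y_0-Lx\|\le1+2C\log(2d)$.

To prove the proposition, for $\|x\|_X=1$ let $\Omega(x)$ be the point of least Euclidean norm in the fibre $Z_x$. Extend $\Omega$ homogeneously. It is odd, Borel and bounded on $X$, and $(x,\Omega(x))\in\|x\|_XZ$. Consequently,

$$\Big\|\sum_i\Omega(x_i)\Big\|\le\sum_i\|x_i\|_X\qquad\text{whenever }\sum_ix_i=0.\tag{7}$$

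Also $\|y-\Omega(x)\|\le2$ on $Z$, so it suffices to approximate $\Omega$ by a linear map.

### A.2 A Gaussian linearity test

**Lemma 1.** *Let $f:\mathbb R^k\to\mathbb R^m$ be odd and Gaussian integrable. With $q=512$ and independent standard Gaussian vectors, put*

$$\eta_1=\mathbb E\Big\|f\Big(q^{-1/2}\sum_{j=1}^q\gamma^j\Big)-q^{-1/2}\sum_{j=1}^qf(\gamma^j)\Big\|,$$

$$\eta_2=\mathbb E\Big\|f(\gamma)-f\Big(\frac{\gamma+\sqrt3\gamma'}2\Big)-f\Big(\frac{\gamma-\sqrt3\gamma'}2\Big)\Big\|.$$

*Then $\min_L\mathbb E\|f(\gamma)-L\gamma\|\le3\eta_1+4\eta_2$, where $L$ ranges over linear maps.*

*Proof.* All three quantities add over output coordinates, so let $m=1$. Subtract a best linear approximation, which leaves $\eta_1$ and $\eta_2$ unchanged. Put $\delta=\mathbb E|f|$ and $\mu=\delta+\eta_1$. We may assume $\mu>0$.

The variables $f_j=f(\gamma^j)$ are independent and symmetric. Let $Y=(\sum_jf_j^2)^{1/2}$. Khintchine's inequality gives $\mathbb EY\le\sqrt{2q}\,\mu=32\mu$. Since $Y\le|f_1|+(\sum_{j>1}f_j^2)^{1/2}$, independence and Jensen's inequality give

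$$32\mu\ge\mathbb EY=q\,\mathbb E\frac{f_1^2}{Y}\ge q\,\mathbb E\frac{f^2}{|f|+32\mu},$$

with $0/0=0$. Split $f=v+w$, where $v=f\,1_{|f|\le32\mu}$. The last display yields $\|v\|_{L_2}\le2\mu$ and $\|w\|_{L_1}\le\mu/8$.

Let $\mathcal Tf(x)=2\mathbb Ef((x+\sqrt3\gamma')/2)$. This operator has norm at most 2 on Gaussian $L_1$, and it multiplies Hermite polynomials of degree $j$ by $2^{1-j}$. Let $\ell$ be the degree-one part of $v$. Since $v$ is odd, $\|\mathcal Tv-\ell\|_{L_2}\le\mu/2$. Moreover, $\|f-\mathcal Tf\|_{L_1}\le\eta_2$. Therefore

$$\delta\le\|f-\ell\|_{L_1}\le\eta_2+\mu/2+\mu/4=\eta_2+\tfrac34(\delta+\eta_1).\qquad∎$$

### A.3 Rules

A Gaussian vector with unit coordinate variances can have sup norm of order $\sqrt{\log n}$. Applying Lemma 1 directly to $\Omega$ on the cube would lose this factor. We avoid the loss by letting the map depend on the distribution of its argument.

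For random vectors in $\mathbb R^n$ with finite fourth moments, define

$$\nu(V)=\max_i(\mathbb EV_i^4)^{1/4}\ \text{ for the cube},\qquad \nu(V)=(\mathbb E\|V\|_2^2)^{1/2}\ \text{ for the ball}.$$

A *rule* assigns to each $V$ an odd Borel map $R_V:\mathbb R^n\to\mathbb R^m$. The map may depend only on the symmetrized law of $V$, that is, the law of $V$ times an independent uniform sign. Write $R[V]=R_V(V)$. We require that $R[tV]=tR[V]$ for real $t$, and that $\mathbb E\|R[V]\|\le\beta\nu(V)$ for some finite $\beta$. The value of $\beta$ will not enter our bounds.

The definition implies that $R[\sigma V]=\sigma R[V]$ for every random sign $\sigma$, even one that depends on $V$.

A rule has *defect* $\theta\ge1$ if, for every joint distribution of $(V,V')$,

$$\mathbb E\|R[V+V']-R[V]-R[V']\|\le\theta(\nu(V)+\nu(V')).\tag{8}$$

By Eq. (7), the rule $R[V]=\Omega(V)$ has defect 2 for the ball and $2n^{1/4}$ for the cube.

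**Lemma 2.** *Let $R$ have defect $\theta$. Let $W=B\gamma$, where the random $n\times k$ matrix $B$ has finite fourth moments and is independent of $\gamma$. There is a measurable matrix function $L(B)$ with*

$$\mathbb E\|R[W]-L(B)\gamma\|\le C\theta\nu(W).\tag{9}$$

*Proof.* Conditionally on $B$, apply Lemma 1 to $f(z)=R_W(Bz)$. Each argument of $f$ in the two tests is standard Gaussian and independent of $B$, so its image under $B$ has the law of $W$. A bounded number of applications of Eq. (8) gives $\mathbb E_B(\eta_1+\eta_2)\le C\theta\nu(W)$.

For measurability, enumerate the rational matrices and choose the first whose error is within $\theta\nu(W)$ of the minimum. If $\nu(W)=0$, take $L=0$. ∎

In the rest of this subsection and in A.4, $X=Q$. Call a rule *anchored* if $R[V]=\Omega(V)$ whenever $\|V\|_\infty\le2\nu(V)$ almost surely.

**Lemma 3.** *In Lemma 2, suppose that $R$ is anchored and the columns $V^j$ of $B$ lie in $Q$. The columns $a_j$ of any $L(B)$ satisfying Eq. (9) obey $\mathbb E\|a_j-\Omega(V^j)\|\le C_k\theta$.*

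*Proof.* Let $V$ take values in $Q$, and let $U=\sigma\mathbf 1$ for an independent uniform sign $\sigma$. Then $\nu(U)=1$ and $\nu(V+U)\ge1$, so $R$ agrees with $\Omega$ at $U$ and at $V+U$. Eqs. (7) and (8) give

$$\mathbb E\|R[V]-\Omega(V)\|\le C\theta.\tag{10}$$

Now let $E=\{\|\gamma\|_\infty\le1\}$ and $\sigma'=2\cdot1_E-1$. Since $2W1_E=W+\sigma'W$, Eq. (8) gives

$$\mathbb E\|R[W1_E]-1_ER[W]\|\le\theta\nu(W)\le C_k\theta.$$

Apply Eq. (10) to $W1_E/k$, and then use Eqs. (7) and (9). With $b_j=a_j-\Omega(V^j)$, this gives $\mathbb E\,1_E\|\sum_l\gamma_lb_l\|\le C_k\theta$. Finally, $\mathbb E_\gamma[1_E\gamma_j\sum_l\gamma_lb_l]=c_kb_j$ for some $c_k>0$, and $|\gamma_j|\le1$ on $E$. ∎

### A.4 Removing the dimension from the defect

**Lemma 4.** *For the cube, there is an anchored rule whose defect is an absolute constant.*

*Proof.* From an anchored rule $R$ of defect $\theta$, we construct one of defect $C+\theta/2$. Finitely many repetitions, starting from $\Omega$, then prove the lemma. The construction uses an integer $k$ and a threshold $T\ge2$, both chosen at the end.

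**Step 1: averaging over independent copies.** For a symmetric law with $\nu=1$, let $B$ have $k$ independent columns $V^j$ with that law. Let $a_j$ be the columns of $L(B)$ from Lemma 2. Define $R^\sharp_V$ to be the odd part of

$$x\mapsto\frac1k\sum_{j=1}^k\mathbb E[a_j\mid V^j=x].$$

Extend the definition to all laws by symmetrization and scaling. Eqs. (6) and (9) give the required integrability bound, so $R^\sharp$ is a rule.

Put $\nu_2(V)=\max_i(\mathbb EV_i^2)^{1/2}$ and $\nu^\sharp=k^{-1/4}\nu+\nu_2$. Expanding the fourth moment gives

$$\nu(B\gamma)^4\le3\big(k\nu(V)^4+k^2\nu_2(V)^4\big),\qquad\text{so}\qquad\nu(B\gamma)\le2\sqrt k\,\nu^\sharp(V).$$

We claim that

$$\mathbb E\|R^\sharp[V+V']-R^\sharp[V]-R^\sharp[V']\|\le C\theta(\nu^\sharp(V)+\nu^\sharp(V')).\tag{11}$$

Multiplying by a common independent sign, we may assume that the pair $(V,V')$ is symmetric. Take $k$ independent copies of the pair. They give matrices $B$, $B'$ and $B+B'$, with associated columns $a_j$, $a_j'$ and $a_j''$. Using the same $\gamma$ for all three, Eqs. (6), (8) and (9) yield

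$$\frac1k\sum_j\mathbb E\|a_j''-a_j-a_j'\|\le\frac{C\theta}{\sqrt k}\big(\nu(B\gamma)+\nu(B'\gamma)\big).$$

Condition the $j$th term on the $j$th pair. By independence, the three conditional expectations are exactly those in the definition of $R^\sharp$. Jensen's inequality and symmetry prove Eq. (11).

Let $\Xi[V]=R^\sharp[V]-\Omega(V)$, which is again a rule. By Lemma 3,

$$\mathbb E\|\Xi[V]\|\le C_k\theta\qquad\text{if }V\in Q\text{ almost surely}.\tag{12}$$

**Step 2: sparse vectors.** Let $\mathcal S_p$ consist of the random vectors in $Q$ with $\Pr(V_i\ne0)\le p$ for every $i$. Put $\Phi(p)=\sup_{V\in\mathcal S_p}\mathbb E\|\Xi[V]\|$. We show that, for $0<p\le1$,

$$\Phi(p)\le C+C\theta k^{-1/4}p^{1/4}+C_k\theta p^{1/3}.\tag{13}$$

By Eqs. (7) and (11), $\Xi$ is additive on any sum of at most 648 members of $\mathcal S_p$ up to an expected error $C\delta(p)$, where

$$\delta(p)=1+\theta(k^{-1/4}p^{1/4}+p^{1/2}).$$

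We need a bipartite multigraph with $216q$ left vertices of degree 3 and $q$ right vertices of degree 648, in which every set of at most $q/5000$ left vertices can be matched. Pair the half-edges uniformly at random. For $1\le j\le q/5000$, the probability that some $j$ left vertices have at most $j$ neighbours is at most

$$\binom{216q}{j}\binom qj(j/q)^{3j}\le(216\,\mathrm e^2j/q)^j\le3^{-j}.$$

These bounds sum to less than 1, so Hall's theorem gives the required graph for every $q$.

Let $V\in\mathcal S_p$ with $p\le10^{-7}$. Put independent copies of $V$ on the left vertices. Let $E$ be the event that each coordinate is nonzero at no more than $q/5000$ vertices. By the law of large numbers, $\Pr(E)\to1$ as $q\to\infty$.

On $E$, treat each coordinate separately: match the vertices at which it is nonzero, and place those entries on the matching edges. Off $E$, place zero on every edge. Each edge now carries a vector in $Q$, and vectors that meet at a right vertex have disjoint supports. Let $U\in\mathcal S_p$ be the vector on a uniformly random edge.

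Choose a uniformly random left vertex and order its edges at random. Its vector has the law of $V$. It is the sum of three vectors with the law of $U$ and a remainder in $\mathcal S_p$ that vanishes on $E$. The remainder has $\nu\to0$, so its image under $\Xi$ tends to zero in expected norm. Thus

$$\mathbb E\|\Xi[V]\|\le3\mathbb E\|\Xi[U]\|+C\delta(p)+o(1).$$

Next choose a uniformly random right vertex, with edge vectors $U_1,\dots,U_{648}$ in random order. Each has the law of $U$. For independent uniform signs $\sigma_j$, the sum $\sum_j\sigma_jU_j$ belongs to $\mathcal S_{216p}$. This is because the supports are disjoint, and each coordinate has at most $216qp$ nonzero entries in expectation, spread over $q$ right vertices. Eq. (6) gives

$$648\,\mathbb E\|\Xi[U]\|\le36\,\mathbb E\Big\|\sum_j\sigma_j\Xi[U_j]\Big\|\le36\big(\Phi(216p)+C\delta(p)\big).$$

Letting $q\to\infty$, we obtain

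$$\Phi(p)\le C\delta(p)+\tfrac16\Phi(216p)\qquad(p\le10^{-7}).$$

Iterate up to the least $l\ge0$ with $216^lp>10^{-7}$, and use Eq. (12) for the last term. Since $216=6^3$,

$$6^{-l}\le Cp^{1/3},\qquad\sum_{j<l}6^{-j}(216^jp)^{1/4}\le Cp^{1/4},\qquad\sum_{j<l}6^{-j}(216^jp)^{1/2}\le Cp^{1/3}.$$

This proves Eq. (13).

**Step 3: truncation.** Let $\bar V$ be $V$ clipped entrywise to $[-T\nu(V),T\nu(V)]$, and put $\hat V=V-\bar V$. The fourth moment bound gives

$$\nu(\hat V)\le\nu(V),\qquad\nu_2(\hat V)\le\nu(V)/T,\qquad\Pr(\hat V_i\ne0)\le T^{-4}.\tag{14}$$

Define $R'[V]=\Omega(\bar V)+R^\sharp[\hat V]$. This is a rule, and it is anchored because $T\ge2$.

Let $V''=V+V'$, normalized so that $\nu(V)+\nu(V')=1$. Set

$$Y=\bar V+\bar V'-\bar V''=\hat V''-\hat V-\hat V'.$$

The first expression gives $\|Y\|_\infty\le2T$, and the second then gives $Y/(2T)\in\mathcal S_{3T^{-4}}$. By Eqs. (7), (11) and (14),

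$$\|\Omega(\bar V'')-\Omega(\bar V)-\Omega(\bar V')+\Omega(Y)\|\le CT,$$

$$\mathbb E\|R^\sharp[\hat V'']-R^\sharp[\hat V]-R^\sharp[\hat V']-R^\sharp[Y]\|\le C\theta(k^{-1/4}+T^{-1}).$$

Add these estimates and use $\mathbb E\|\Xi[Y]\|\le2T\Phi(3T^{-4})$. By Eq. (13), $R'$ has defect at most

$$CT+\big(Ck^{-1/4}+C_kT^{-1/3}\big)\theta.$$

Choose $k$ with $Ck^{-1/4}\le1/4$, and then $T$ with $C_kT^{-1/3}\le1/4$. Both are absolute constants. ∎

### A.5 The bound in terms of n

For either domain we now have a rule $R$ of absolute defect. For a covariance matrix $\Sigma\ne0$, apply Lemma 2 to a deterministic injective $B$ with $BB^\top=\Sigma$. This gives a linear map $L_\Sigma:\mathbb R^n\to\mathbb R^m$ with

$$\mathbb E\|R[G]-L_\Sigma G\|\le C\nu(G)\qquad\text{for }G\sim\mathcal N(0,\Sigma).\tag{15}$$

Put $L_0=0$.

**Lemma 5.** *Let $z_1,\dots,z_q\in X$ have positive weights $p_i$ summing to 1, and let $\Sigma=\sum_ip_iz_iz_i^\top$. Then $\sum_ip_i\|\Omega(z_i)-L_\Sigma z_i\|\le C\log(2q)$.*

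*Proof.* Split the indices along a binary tree of depth $\lceil\log_2q\rceil$. For a node $I$, put $p_I=\sum_{i\in I}p_i$ and $G_I=\sum_{i\in I}\sqrt{p_i}\gamma_iz_i$. Then $\nu(G_I)\le2\sqrt{p_I}$. Let $L_I$ be the map associated with the covariance of $G_I$.

At a leaf, $\|\Omega(z_i)-L_{\{i\}}z_i\|\le C$. For the ball this follows from Eq. (15) and homogeneity of $\Omega$. For the cube it is Lemma 3 with $k=1$, after scaling.

At an internal node $I$, let $I(i)$ be the child containing $i$, and put $b_i=(L_I-L_{I(i)})z_i$. Since $G_I$ is the sum of the Gaussians of its two children, Eqs. (8) and (15) give

$$\mathbb E\Big\|\sum_{i\in I}\sqrt{p_i}\gamma_ib_i\Big\|\le C\sqrt{p_I}.$$

By Eq. (6), $\sum_{i\in I}p_i\|b_i\|\le Cp_I$. Each level of the tree therefore contributes at most $C$. Telescoping from the leaves to the root proves the lemma. ∎

Fix the points $z_i$ and the matrix $\Sigma$. The probability vectors with second moment $\Sigma$ form a polytope, whose vertices have at most $n^2+1$ nonzero entries. Apply Lemma 5 at each vertex, always with the same $L_\Sigma$, and average. The bound becomes $C\log(2n)$, regardless of $q$. The minimax principle now gives Proposition 2 with $n$ in place of $d$.

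### A.6 The bound in terms of m

**Cube.** The polar body $Z^\circ$, with coordinates $(\xi,\zeta)\in\mathbb R^n\times\mathbb R^m$, projects onto $[-1,1]^m$ and has fibre $B_1^n$ over $\zeta=0$. By A.5, there is a matrix $B$ with $\|\xi-B\zeta\|\le\Gamma=C\log(2m)$ on $Z^\circ$.

Given $(x,y)\in Z$ and $\zeta\in[-1,1]^m$, choose $\xi$ with $(\xi,\zeta)\in Z^\circ$. Then

$$\langle\zeta,y+B^\top x\rangle=\langle\zeta,y\rangle+\langle\xi,x\rangle+\langle B\zeta-\xi,x\rangle\le1+\Gamma.$$

Thus $L=-B^\top$ works.

**Ball.** Subtract a best uniform linear approximation from $\Omega$, and put $\tau=\sup_X\|\Omega\|$. Fix a finitely supported measure $(p_i,z_i)$, and let $v=\min_L\sum_ip_i\|\Omega(z_i)-Lz_i\|$. Linear programming duality gives $f_i\in[-1,1]^m$ with

$$\sum_ip_if_iz_i^\top=0,\qquad\sum_ip_i\langle f_i,\Omega(z_i)\rangle=v.$$

Draw $q=4m^4$ independent indices $i_t$ from $p$, and set $w_j=q^{-1}\sum_t(f_{i_t})_jz_{i_t}$. Then $\mathbb E\|w_j\|_2\le q^{-1/2}$.

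Give each sampled point mass $1/(2q)$, and each $w_j/\|w_j\|_2$ mass $1/(2m)$, with $0/0=0$. By Lemma 5, some linear $L$ has average error at most $\Gamma=C\log(2m)$ for this measure. Hence

$$\frac1q\sum_t\langle f_{i_t},\Omega(z_{i_t})\rangle\le2\Gamma+\sum_j(Lw_j)_j\le2\Gamma+(\tau+2m\Gamma)\sum_j\|w_j\|_2.$$

Taking expectations gives $v\le3\Gamma+\tau/2$. By the minimax principle, $\tau\le3\Gamma+\tau/2$, so $\tau\le6\Gamma$. This proves Proposition 2 and Theorem 1. ∎

## B Proof of Theorem 2

**Solution and iterates.** We have $D^\top\mathbf 1=0$ and $\|D\|_{\rm op}=\sqrt{2J/k_0}=1/(4J)$. Therefore

$$\|\nabla^2_{yy}g-I\|_{\rm op}\le\|D\|_{\rm op}+\|D\|_{\rm op}^2\le\frac1{3J}.$$

So the condition number is at most 2, and each proximal gradient step contracts Euclidean distances by the factor $1/(3J)$.

Put $u^*=sv(x)_+$ and $w^*=Du^*+\mathbf 1$. Since $\|x\|_2\le1$, we have $\|u^*\|_2\le s\sqrt J$, and so $w^*>0$. At this point,

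$$-\nabla_wg=\mathbf 1,\qquad-\nabla_ug=\mathbf 1-s(-v(x))_+\in\partial\|u^*\|_1,$$

because every entry of $v(x)$ is at least $-3/2$. Hence $\phi_\infty=(u^*,w^*)$.

Direct calculation gives $\phi_1=(u^*,\mathbf 1)$, which is within Euclidean distance $s/(4\sqrt J)$ of $\phi_\infty$. For $K\ge2$, using $m\le34J^3n$,

$$\|\phi_K-\phi_\infty\|_1\le\sqrt m\cdot\frac1{3J}\cdot\frac s{4\sqrt J}\le\frac{s\sqrt n}2.\tag{16}$$

It now suffices to prove $e(P_J)\le8s\sqrt n$ and $a(\phi)\ge(J-1)s\sqrt n/2$ for $\phi=\phi_\infty$. Both errors scale with $s$, so take $s=1$.

**Error of the polytope.** For real $z$,

$$\sum_jt_j(|z|-t_j)_+\le2\int_0^{|z|}(|z|-t)\,dt=z^2.$$

Summing over the entries of $Hx$ shows that $\phi_\infty(x)$ satisfies the budget cut. The other constraints in Eq. (5) are immediate.

Take two points $(u,w)$ and $(u',w')$ in one fibre. The budget cut gives $\|u-u'\|_1\le2/t_J=2\sqrt n$. Put

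$$b_i=\sum_jt_j(u_j^++u_j^-+u_j'^++u_j'^-)_i,\qquad\text{so that}\qquad\sum_ib_i\le2.$$

For any $\tau>0$, use the second constraint of Eq. (5) when $t_j\le\tau$, and nonnegativity when $t_j>\tau$. This gives

$$|S(u-u')_i|\le\sum_{t_j\le\tau}2t_j+b_i/\tau\le4\tau+b_i/\tau.$$

Optimizing over $\tau$ gives the bound $4\sqrt{b_i}$. Hence $\|w-w'\|_1=\|HS(u-u')\|_1\le4\sqrt{2n}$. Every fibre has diameter less than $8\sqrt n$ and contains $\phi_\infty(x)$.

**Affine error.** Taking the alternating sum of the blocks of $w$ is an $\ell_1$ contraction. It maps $\phi_\infty(x)$ to

$$\Psi(x)=H\sum_j\operatorname{soft}(Hx,t_j).$$

Since $\Psi$ is odd, an affine approximation of $\phi_\infty$ with error $\alpha$ gives a linear $L$ with $\|\Psi(x)-Lx\|_1\le\alpha$ on $X$.

We compute the trace of $L$ in two orthonormal bases. All their entries are $\pm n^{-1/2}$, so both lie in $X$.

- The columns $h_i$ of $H$ satisfy $\Psi(h_i)=\kappa h_i$, where $\kappa=\sum_j(1-t_j)\ge J-1$.
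- In $\mathbb R^4$, the vectors $\frac12\mathbf 1-e_i$ are orthonormal, and both they and their Hadamard transforms have entries $\pm\frac12$. Their $J$-fold tensor products $z_i$ have $\|Hz_i\|_\infty=t_J$, so $\Psi(z_i)=0$.

It follows that $\langle h_i,Lh_i\rangle\ge\kappa-\alpha/\sqrt n$ and $\langle z_i,Lz_i\rangle\le\alpha/\sqrt n$. Equating the two traces gives $\alpha\ge\kappa\sqrt n/2$. Together with Eq. (16), this proves the theorem. ∎

## C Proof of Theorem 3

Let $X$ be the unit ball and put $e=e(P)$. We may assume $\eta>0$. Convexity of $P$ implies

$$\|\phi(x)+\phi(x')-2\phi((x+x')/2)\|\le4e.\tag{17}$$

**Removing the offsets.** For $b\ge0$, put $s_1=|b-\eta|$, $s_2=b+\eta$ and $\psi(t)=(t-s_1)_+-(t-s_2)_+$. Then

$$\operatorname{soft}(t+b,\eta)=\begin{cases}\operatorname{soft}(t,s_2)+\psi(t),&b\le\eta,\\ t+s_1+\psi(-t),&b>\eta.\end{cases}$$

Negative $b$ is handled by reflection. Thus $\phi=A+\chi+\omega$, where $A$ is affine, $\chi_j(x)=c_j\operatorname{soft}(\langle a_j,x\rangle,1)$ with $c_j\ge0$, and $\omega_j(x)\omega_j(-x)=0$.

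Eq. (17) with $x'=-x$ gives $\|\omega(x)\|\le4e$. Taking $x'=0$ then gives

$$\sum_jc_j\rho(\langle a_j,x\rangle)=\|\chi(x)-2\chi(x/2)\|\le16e\qquad(x\in X),\tag{18}$$

where $\rho(t)=\min\{(|t|-1)_+,1\}$.

By the minimax principle, it suffices to approximate $\chi$ on average for each finitely supported random $x\in X$. Write $\tau_j=\langle a_j,x\rangle$. Call $j$ *large* if $\mathbb E\tau_j^2\ge64$, and *small* otherwise.

**Large indices.** Approximate $\chi_j$ by $c_j\tau_j$, with error at most $c_j$. Let $G\sim\mathcal N(0,\mathbb Exx^\top)$. Then $\Pr(\|G\|_2>2)\le1/4$ and $\Pr(|\langle a_j,G\rangle|\ge4)\ge1/2$. Averaging Eq. (18) at $G/2$ over the event $\|G\|_2\le2$ gives $\sum_{j\text{ large}}c_j\le64e$.

**Small indices.** Approximate $\chi_j$ by zero. For $l\ge0$, put $q_{jl}=\Pr(|\tau_j|\ge2^{l+2})$. Chebyshev's inequality gives $4^lq_{jl}\le4$.

Let $x'=2^{-l-1}\sum_{i=1}^{4^l}\sigma_ix^i$, with independent copies $x^i$ of $x$ and independent uniform signs $\sigma_i$. Conditionally on the copies, $\Pr(\|x'\|_2>1)\le1/4$. If some $|\langle a_j,x^i\rangle|\ge2^{l+2}$, then $|\langle a_j,x'\rangle|\ge2$ with conditional probability at least $1/2$. Hence

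$$\Pr\big(x'\in X,\ |\langle a_j,x'\rangle|\ge2\big)\ge\tfrac14\big(1-(1-q_{jl})^{4^l}\big)\ge4^lq_{jl}/20.$$

Eq. (18) gives $\sum_{j\text{ small}}c_jq_{jl}\le320e\,4^{-l}$. Finally,

$$\mathbb E(|\tau_j|-1)_+\le3\mathbb E\rho(\tau_j)+\sum_{l\ge0}2^{l+2}q_{jl}.$$

Multiplying by $c_j$ and summing over the small indices bounds their total error by $Ce$. ∎

## D Proof of Corollary 2

We use two results of Brudnyi and Kalton [2000].

- Their Theorem 3.9 gives $w_2(\ell_\infty^n)\le C$.
- Their Propositions 2.2 and 2.5 give $w_3(\ell_\infty^n)\le C\max\{w_2(\ell_\infty^n),v_3\}$. Here $v_3$ is the constant corresponding to $w_3$ for approximating continuous $f:\mathbb R^n\to\mathbb R$ with $f(tx)=t^2f(x)$, $t\in\mathbb R$, by quadratic forms.

Let $f$ be such a function, with third differences at most 1 on $Q$. Mixed differences satisfy the standard identity

$$\Delta_{h_1}\Delta_{h_2}\Delta_{h_3}f(x)=\sum_{I\subset\{1,2,3\}}(-1)^{|I|}\,\Delta^3_{-\sum_{j\in I}h_j/j}\,f\Big(x+\sum_{j\in I}h_j\Big).$$

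To check it, expand each third difference. The terms at step $j\ge1$ cancel between $I\setminus\{j\}$ and $I\cup\{j\}$. By homogeneity, mixed third differences are therefore at most $C$ in absolute value when $x,h_1,h_2,h_3\in2Q$.

The function $b(x,z)=\frac14(f(x+z)-f(x-z))$ is symmetric and odd in each variable. On $Q\times Q$, its second differences in $z$ are at most $C$ in absolute value. The bound on $w_2$ and oddness give a vector $\phi(x)\in\mathbb R^n$ with

$$|b(x,z)-\langle\phi(x),z\rangle|\le C_0\qquad(x,z\in Q),$$

where $C_0$ is absolute. In particular, $\phi$ is bounded. By symmetry of $b$, the closed convex set

$$P=\{(x,y):|\langle y,z\rangle-\langle\phi(z),x\rangle|\le2C_0\ \text{ for all }z\in Q\}$$

contains the graph of $\phi$, and $e(P)\le4C_0$.

Theorem 1 gives an affine map $A(x)=Lx+y_0$ within $C\log(2n)$ of $\phi$ in the $\ell_1$ norm. Since $f(x)=b(x,x)$, we obtain $|f(x)-\langle A(x),x\rangle|\le C\log(2n)$ on $Q$. Averaging over $x$ and $-x$ replaces $\langle A(x),x\rangle$ by the quadratic form $\langle Lx,x\rangle$. Hence $v_3\le C\log(2n)$. ∎
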